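\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bv}{\mathbf{v}}
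\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bDel}{\boldsymbol{\Delta}}\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bUps}{\boldsymbol{\Upsilon}}\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cK}{\boldsymbol{\mathcal{K}}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\real}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\T}{\mathsf{T}}
\newcommand{\ISR}{\mathrm{ISR}}\newcommand{\CR}{\mathrm{iCRLB}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Diag}{Diag}

\title{Gaussian Independent Vector Analysis: A Closed-Form Solution and the Sample Size Needed to Reach the Cram\'er-Rao Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

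\begin{document}
\maketitle

\begin{abstract}
For two datasets, Gaussian independent vector analysis (IVA) is solved by the eigendecomposition of canonical correlation analysis. For more datasets, efficient estimation has relied on local maximization of a nonconvex likelihood. We show that a single symmetric generalized eigenvalue problem solves Gaussian IVA for any number $K$ of datasets, and that its spectral gap $\gamma$ is positive exactly when the sources are identifiable and each is connected across the datasets. With $V$ independent samples and a fixed number of sources, the resulting estimator attains every entry of the induced Cram\'er-Rao lower bound within a factor $1+O(K/(\gamma V))$, up to an exponentially small term, once $V$ exceeds a multiple of $K/\gamma$. It needs no initialization, and no condition number enters the guarantee. Dependence between samples within epochs is also covered. We then prove that no estimator has a worst-case excess error of smaller order. Consequently, as the number of datasets grows, the bound can be attained uniformly if and only if $V\gg K/\gamma$.
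\end{abstract}

\section{Motivation and Introduction}
Independent vector analysis (IVA) separates $K$ linear mixtures jointly by using the dependence between corresponding sources in different datasets \cite{Kim}. It is applied to multisubject biomedical data, where $K$ is the number of subjects and can be large. Anderson, Fu, Phlypo, and Adal{\i} \cite{AFPA} computed the Fisher information matrix (FIM) of this model. From it they obtained identification conditions and the induced Cram\'er-Rao lower bound (iCRLB) on the interference to source ratio (ISR).

These results describe the likelihood near the true demixing matrices, with the source distributions known. They leave two questions. First, can an identifiable model actually be solved? For $K=2$ and Gaussian sources it can, because maximum likelihood coincides with the eigenanalysis of canonical correlation analysis (CCA) \cite{Hotelling}. For $K>2$ the two principles have led to different algorithms: the likelihood is efficient but nonconvex, while multiset CCA can fail on identifiable models. Second, how many samples are needed before the iCRLB describes the achievable error? Additional datasets supply information, but they also add unknown covariances, and the bound does not account for these.

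In this paper, both questions are answered for Gaussian IVA. The starting point is that the FIM of \cite{AFPA}, after a change of sign, is part of a quadratic form that can be computed from the \emph{mixtures}. The null space of this form contains the solution. A matrix that was derived for local analysis therefore gives a global algorithm, whose stability is governed by the Fisher information itself.

We review earlier work in Section II, fix notation in Section III, and formulate the problem in Section IV. The algorithm is given in Section V and related to the FIM in Section VI. Section VII contains the main result, a finite-sample comparison of its ISR with the iCRLB. Section VIII gives the matching lower bound for all estimators. The last section lists the questions that remain.

\section{Review of Existing Results}
\subsection{Likelihood methods}
Gradient and Newton algorithms for the Gaussian IVA likelihood, and their local stability, are studied in \cite{IVAG}. Cosserat et al.\ \cite{Cosserat} give an algorithm whose iterates converge to a critical point. For a single dataset, asymptotically optimal second-order separation is obtained by iterative joint diagonalization \cite{PhamCardoso,WEDGE}. These guarantees are local or asymptotic, and the likelihood equations can have several solutions \cite{Weiss}.

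\subsection{Eigenanalysis and algebraic methods}
The sum-of-correlations version of multiset CCA \cite{Kettenring,LiMCCA} is an eigenvalue problem, but there are identifiable models that it does not separate \cite{ShICA}. The analytic solution of Gabrielson et al.\ \cite{Gabrielson} uses an orthogonality constraint and has identifiability conditions of its own.

The closest algorithmic work is that of Maehara and Murota \cite{MM} and of Cai and Liu \cite{CaiLiu} on joint block diagonalization. They approximately solve linear equations of the form $\bP\bC=\bC\bP^\T$ and decompose a generic solution. We take this idea from them. What is added here is a weighting of these equations that turns their normal matrix into the FIM, and the statistical theory that follows from it.

\subsection{Performance analysis}
Second-order identification conditions are given in \cite{Via,AFPA}. Lahat and Jutten \cite{Lahat} derive them by factorizing the FIM, which is related to the sum-of-squares identity used below. Weiss et al.\ \cite{Weiss} show by first-order perturbation that the asymptotic ISR of Gaussian quasi-likelihood estimators depends only on second-order statistics. Bi et al.\ \cite{Bi} obtain finite-sample rates for a single mixing matrix observed under several variance profiles. We know of no earlier IVA estimator that is proved to reach the iCRLB at an explicit sample size.

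\section{Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_2$ for the spectral norm. The symmetric and antisymmetric parts of $\bP$ are $\bP_s$ and $\bP_a$, and $[\bP,\bU]=\bP\bU-\bU\bP$. Direct sums and Kronecker products are denoted by $\oplus$ and $\otimes$, and $\be_k$ is a standard basis vector. The number of sources is $N\ge2$. The notation $x\lesssim y$ means $x\le N^a y$ for an absolute constant $a$, so it hides no dependence on anything but $N$.

We use the following facts \cite{BLM,DS}. An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$, and it deviates from its mean by more than $x\ell$ with probability at most $2e^{-x^2/2}$. The singular values of a $d\times M$ standard Gaussian matrix, $d\le M$, lie within $\sqrt d+x$ of $\sqrt M$ except with probability $2e^{-x^2/2}$.

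We also use the van Trees inequality \cite{GillLevit}. Suppose a smooth family of densities has constant Fisher information $I$ for $\theta$, and $\theta$ has the prior density $4\cos^2(2\pi\theta)$ on $[-1/4,1/4]$. Then every estimator satisfies
\begin{equation}\label{eq:vT}
\E(\hat\theta-\theta)^2\ge (I+16\pi^2)^{-1}.
\end{equation}

\section{IVA Problem Formulation}
We observe
\[
\bX^{[k]}=\bA^{[k]}\bS^{[k]}\in\real^{N\times V},\qquad 1\le k\le K,
\]
where the $\bA^{[k]}$ are invertible. The $n$th rows of $\bS^{[1]},\ldots,\bS^{[K]}$ form the $n$th source component matrix (SCM). The SCMs are mutually independent, have mean zero, and are Gaussian unless stated otherwise.

The $V=ML$ samples consist of $M$ independent and identically distributed (iid) epochs of length $L$. Dependence and nonstationarity within an epoch are unrestricted, and $L=1$ is the iid model. One epoch of the $n$th SCM has a covariance matrix $\bR_n\succ0$ of order $KL$, with $L\times L$ blocks $\bR_n^{[k,l]}$. Both the $\bA^{[k]}$ and the $\bR_n$ are unknown. We scale the sources so that $\tr\bR_n^{[k,k]}$ does not depend on $n$.

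For all $m,n$, including $m=n$, define $\cK_{m,n}\in\real^{K\times K}$ by
\[
[\cK_{m,n}]_{k,l}=\frac1L\tr\big((\bR_m^{-1})^{[k,l]}\bR_n^{[l,k]}\big).
\]
For $m\ne n$, the FIM block and the bound derived in \cite[Sections VI and VIII]{AFPA} are
\begin{equation}\label{eq:FIM}
\bF_{m,n}=V\begin{bmatrix}\cK_{m,n}&\bI\\ \bI&\cK_{n,m}\end{bmatrix},\qquad
\CR^{[k]}_{m,n}=\frac1V\be_k^\T\big(\cK_{m,n}-\cK_{n,m}^{-1}\big)^{-1}\be_k .
\end{equation}

An estimator returns demixing matrices $\bW^{[k]}$, and we put $\bG^{[k]}=\bW^{[k]}\bA^{[k]}$. We adopt the success criterion used in the experiments of \cite{AFPA}, but we charge for unsuccessful trials.

\begin{definition}[ISR]
A trial is \emph{successful} if, after one permutation of the rows common to all datasets, $|g^{[k]}_{m,m}|>|g^{[k]}_{m,n}|$ for all $k$ and all $m\neq n$. We define $\ISR^{[k]}_{m,n}$ as the expectation of the loss that equals $(g^{[k]}_{m,n}/g^{[k]}_{m,m})^2$ in a successful trial and $1$ otherwise.
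\end{definition}

\section{Objective Function and Algorithm}
Let $\bx_i\in\real^d$, $d=NKL$, contain the $i$th epoch of all datasets. Put $\bC=\E\,\bx_i\bx_i^\T$ and $\hat\bC=M^{-1}\sum_i\bx_i\bx_i^\T$. Let $\cB$ be the algebra of matrices
\[
\bP=\bI_L\otimes(\bP^{[1]}\oplus\cdots\oplus\bP^{[K]}),\qquad \bP^{[k]}=(p^{[k]}_{m,n})\in\real^{N\times N}.
\]
It has dimension $KN^2$ and contains the mixing matrix $\bA$ of an epoch. On $\cB$ we define two symmetric bilinear forms,
\begin{equation}\label{eq:forms}
\tau(\bU,\bP)=\tr(\bU\bP),\qquad \hat b(\bU,\bP)=\tr(\bU^\T\hat\bC^{-1}\bP\hat\bC).
\end{equation}
The second is positive definite, and expanding the square gives
\begin{equation}\label{eq:sos}
\hat b(\bP,\bP)-\tau(\bP,\bP)=\tfrac12\big\|\hat\bC^{-1/2}(\bP\hat\bC-\hat\bC\bP^\T)\hat\bC^{-1/2}\big\|^2 .
\end{equation}
The objective function is the Rayleigh quotient $\tau(\bP,\bP)/\hat b(\bP,\bP)$. Its critical points solve
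\begin{equation}\label{eq:gep}
\tau(\bU,\bP)=\hat\rho\,\hat b(\bU,\bP)\quad\text{for all }\bU\in\cB,
\end{equation}
with eigenvalues $1\ge\hat\rho_1\ge\hat\rho_2\ge\cdots$. When $L=1$, the matrix of $\hat b$ has the blocks $\hat\bC^{[k,l]}\otimes(\hat\bC^{-1})^{[k,l]}$, and the matrix of $\tau$ is the permutation that transposes each $\bP^{[k]}$. By Sylvester's law of inertia, $KN(N+1)/2>N$ of the eigenvalues are positive.

The algorithm has three steps.
\begin{enumerate}
\item Compute the span $\hat\cN$ of the $N$ leading eigenvectors of \eqref{eq:gep}. The form $\tau$ is an inner product on $\hat\cN$.
\item Draw $\bP$ uniformly from the sphere $\tau(\bP,\bP)=KL$ in $\hat\cN$. Accept it if every $\bP^{[k]}$ has $N$ real eigenvalues at mutual distance at least $N^{-3}$. Otherwise draw again, at most $M$ times in all.
\item Take the left eigenvectors of $\bP^{[k]}$, in increasing order of eigenvalue, as the rows of $\bW^{[k]}$.
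\end{enumerate}
The trial is unsuccessful if $\hat\bC$ is singular, if $\hat\rho_N=\hat\rho_{N+1}$, or if no draw is accepted. Solving \eqref{eq:gep} costs $O(K^3N^6)$ operations, the same order as one full Newton step for the likelihood.

The algorithm is equivariant. If the data are multiplied by an invertible $\bB\in\cB$, the substitution $\bP\mapsto\bB\bP\bB^{-1}$ preserves both forms and the eigenvalues of every block. Up to row scaling, the new output therefore has the law of $\bW\bB^{-1}$. In Sections VI and VII we may thus take $\bA=\bI$.

\section{Fisher Information Matrix and Identification}
Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of \eqref{eq:gep} when $\hat\bC=\bC$.

\begin{definition}[Gap]
The \emph{gap} of the model is $\gamma=1-\rho_{N+1}$.
\end{definition}

\begin{definition}[Connected SCM]
The $n$th SCM is \emph{connected} if the graph on $\{1,\ldots,K\}$ that joins $k$ and $l$ when $\bR_n^{[k,l]}\ne0$ is connected.
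\end{definition}
In the terms of \cite{AFPA}, a connected Gaussian SCM is not $\boldsymbol\alpha$-independent for any nonempty proper subset $\boldsymbol\alpha$.

\begin{theorem}[Exact Solution]\label{thm:exact}
Let $\hat\bC=\bC$. The eigenvalues of \eqref{eq:gep} are $\pm\lambda^{-1/2}$, for the eigenvalues $\lambda$ of $\cK_{m,n}\cK_{n,m}$ with $m<n$, and $\lambda^{-1}$, for the eigenvalues $\lambda$ of the $\cK_{n,n}$. We have $\rho_1=\cdots=\rho_N=1$. Moreover, $\gamma>0$ if and only if every $\bF_{m,n}$ is nonsingular and every SCM is connected. In that case every accepted draw separates all datasets exactly, with a common permutation.
\end{theorem}

\begin{IEEEproof}
Take $\bA=\bI$ and group the coordinates by source, so that $\bC=\bR=\oplus_n\bR_n$. Let $\bp_{m,n}=(p^{[k]}_{m,n})_k\in\real^K$. The $(m,n)$ block of $\bP$ is $\bD_{m,n}=\Diag(\bp_{m,n})\otimes\bI_L$. Hence
\[
\hat b(\bP,\bP)=\sum_{m,n}\tr(\bD_{m,n}\bR_m^{-1}\bD_{m,n}\bR_n)=L\sum_{m,n}\bp_{m,n}^\T\cK_{m,n}\bp_{m,n},\qquad
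\tau(\bP,\bP)=L\sum_{m,n}\bp_{m,n}^\T\bp_{n,m}.
\]
Both forms split over the unordered pairs $\{m,n\}$. A pair $m<n$ contributes the singular values of $\cK_{m,n}^{-1/2}\cK_{n,m}^{-1/2}$ with both signs, and $m=n$ contributes the eigenvalues of $\cK_{n,n}^{-1}$. Subtracting the two forms gives
\begin{equation}\label{eq:key}
(\hat b-\tau)(\bP,\bP)=\frac1M\sum_{m<n}
\begin{bmatrix}\bp_{m,n}\\-\bp_{n,m}\end{bmatrix}^\T\bF_{m,n}\begin{bmatrix}\bp_{m,n}\\-\bp_{n,m}\end{bmatrix}
+L\sum_n\bp_{n,n}^\T(\cK_{n,n}-\bI)\bp_{n,n}.
\end{equation}
By \eqref{eq:sos}, each term is nonnegative, and the $n$th term of the last sum vanishes exactly when $\bD_{n,n}$ commutes with $\bR_n$. This means that $\bp_{n,n}$ is constant on each connected component of the $n$th graph. The multiplicity of the eigenvalue $1$ is therefore the total number of components plus the nullities of the $\bF_{m,n}$. It equals $N$ exactly under the stated conditions. The eigenspace then consists of the matrices with $\bP^{[k]}=\Diag(\bt)$ for all $k$, where $\bt\in\real^N$. Step 3 returns the coordinate vectors, ordered by $\bt$ in every dataset.
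\end{IEEEproof}

Nonsingularity of the $\bF_{m,n}$ is the identification condition characterized in \cite[Theorem 1]{AFPA}. The first sum in \eqref{eq:key} measures how well the sources can be separated, and the second measures how well they can be aligned.

\subsection{Special Cases}
Let $K=2$ and $L=1$, and suppose the sample canonical correlations are distinct and lie in $(0,1)$. Then $\hat\bC$ is itself the covariance matrix of an identifiable model whose connected sources are the pairs of canonical variates. By Theorem \ref{thm:exact}, the algorithm returns exactly the CCA solution.

When $K=1$, every SCM is connected, and the algorithm is a noniterative method for independent component analysis of colored or nonstationary sources.

Finally, suppose the $\bF_{m,n}$ are nonsingular but some SCMs are disconnected. The proof shows that a generic element of the full eigenspace for the eigenvalue $1$ still separates every dataset. Equal eigenvalues then mark the connected components.

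\section{Attaining the iCRLB}
Assume $\gamma>0$ and $\bA=\bI$. In this section and in Appendices A and B, we identify $\bP\in\cB$ with its whitened version $\bR^{-1/2}\bP\bR^{1/2}$. This preserves products and $\tau$. Norms, inner products, and transposes refer to the whitened matrix, while $\bP^{[k]}$ and $p^{[k]}_{m,n}$ keep their original meaning.

Let $\bE_n\in\cB$ be the orthogonal projector, of rank $KL$, onto the $n$th SCM. Let $\cN$ be the span of the $\bE_n$ and $\cM$ its orthogonal complement in $\cB$. Define
\[
q(\bU,\bP)=\langle\bU,\bP\rangle-\tau(\bU,\bP)=2\langle\bU_a,\bP_a\rangle,\qquad \|\bU\|_q=q(\bU,\bU)^{1/2}.
\]
This is the form \eqref{eq:key}. By the definition of the gap,
\begin{equation}\label{eq:gap}
\|\bU\|\le\gamma^{-1/2}\|\bU\|_q\qquad(\bU\in\cM).
\end{equation}
Fix a dataset $k$. For $m\ne n$, let $f_{m,n}$ be the norm of the functional $\bP\mapsto p^{[k]}_{m,n}$ on $(\cM,q)$. By \eqref{eq:key}, the element of $\cM$ that represents this functional is supported on the blocks $(m,n)$ and $(n,m)$, and
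\begin{equation}\label{eq:f}
f_{m,n}^2=M\cdot\CR^{[k]}_{m,n}.
\end{equation}
Different entries of the bound can differ by many orders of magnitude. The next lemma is what prevents large errors from contaminating the small ones.

\begin{lemma}\label{lem:f}
For $\bP\in\cB$ and all $m,n$, we have $|p^{[k]}_{m,n}|\le\|\bP\|_2$. For distinct indices,
\[
f_{m,n}\le\gamma^{-1/2},\qquad f_{m,l}f_{l,n}\le4\gamma^{-1/2}f_{m,n}.
\]
\end{lemma}
\begin{IEEEproof}
Applying $\bP$ to an epoch of the sources gives a covariance matrix that is at most $\|\bP\|_2^2\bR$. Compare the energies of row $m$ of dataset $k$. Since the sources are uncorrelated and have equal energy, $\sum_n(p^{[k]}_{m,n})^2\le\|\bP\|_2^2$. With \eqref{eq:gap}, this gives the first two claims.

Let $\bU$ and $\bU'$ have unit $q$-norm and attain $f_{m,l}$ and $f_{l,n}$. Then $\bY=\bU\bU'+\bU'\bU$ is supported on the blocks $(m,n)$ and $(n,m)$, and $y^{[k]}_{m,n}=f_{m,l}f_{l,n}$. Its antisymmetric part is $\bU_a\bU'_s+\bU'_s\bU_a+\bU_s\bU'_a+\bU'_a\bU_s$. Thus $\|\bY\|_q\le2\|\bU'\|+2\|\bU\|\le4\gamma^{-1/2}$.
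\end{IEEEproof}

\begin{theorem}[Finite-Sample Efficiency]\label{thm:main}
There is an absolute constant $a$ such that the following holds for every Gaussian model with gap $\gamma>0$. If $u\ge1$ and $M\ge N^a(KL+u)/\gamma$, then the algorithm is successful with probability at least $1-e^{-u}$, and for all $k$ and $m\ne n$,
\begin{equation}\label{eq:main}
\ISR^{[k]}_{m,n}\le\left(1+\frac{N^a(KL+u)}{\gamma M}\right)\CR^{[k]}_{m,n}+e^{-u}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\delta^2=C_1N^2(KL+u)/M$ and $\varepsilon=\delta/\sqrt\gamma$, where $C_1$ is a large absolute constant. The constants hidden in $\lesssim$ will not depend on $C_1$. By the choice of $a$, we may assume that $\varepsilon$ is smaller than any fixed negative power of $N$. Note that $\delta\le\varepsilon$ and $1/(\gamma M)\le\varepsilon^2$.

\emph{Step 1: the leading eigenspace.}
The whitened epochs $\bxi_i$ form a $d\times M$ standard Gaussian matrix $\bXi$. With $\bZ=\bXi\bXi^\T/M-\bI$ we have
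\begin{equation}\label{eq:H}
\hat b(\bU,\bP)=\langle\bU,\bP\rangle+H_\bZ(\bU,\bP),\qquad
H_\bZ(\bU,\bP)=\big\langle\bU,(\bI+\bZ)^{-1}[\bP,\bZ]\big\rangle .
\end{equation}
Let $\cG$ be the set of symmetric matrices $\bZ$ such that
\begin{equation}\label{eq:G}
\|\bZ\|_2\le\delta,\qquad |H_\bZ(\bU,\bE_j)|\le\delta\|\bU\|_q\quad\text{for all }\bU\in\cM\text{ and all }j.
\end{equation}
Define $\bLam_j\in\cM$, which is linear in $\bZ$, by
\begin{equation}\label{eq:lin}
q(\bU,\bLam_j)=-\langle\bU,[\bE_j,\bZ]\rangle\qquad(\bU\in\cM).
\end{equation}
In Appendix A we show the following. For $\bZ\in\cG$ we have $\hat\rho_N>\hat\rho_{N+1}$, and $\hat\cN$ has a basis $\bE_j+\bDel_j$ with $\bDel_j\in\cM$. Writing $\bUps_j=\bDel_j-\bLam_j$, we have for $\bZ,\bZ'\in\cG$
\begin{equation}\label{eq:lip}
\|\bDel_j\|_q\le2\delta,\quad
\|\bDel_j(\bZ)-\bDel_j(\bZ')\|_q\le3\|\bZ-\bZ'\|,\quad
\|\bUps_j(\bZ)-\bUps_j(\bZ')\|_q\lesssim\varepsilon\|\bZ-\bZ'\|.
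\end{equation}
For the fixed dataset $k$, put
\[
\psi=\max_{j,\,m\ne n}\frac{|[\bDel_j^{[k]}]_{m,n}|}{f_{m,n}}\le2\delta,\qquad
\psi'=\max_{j,\,m\ne n}\frac{|[\bUps_j^{[k]}]_{m,n}|}{f_{m,n}}.
\]
In Appendix B we show that, for an absolute constant $c>0$,
\begin{equation}\label{eq:prob}
\Pr(\bZ\notin\cG)\le e^{-cM\delta^2},\qquad
\E\,\psi^21_\cG\lesssim\frac1M,\qquad \E\,(\psi')^21_\cG\lesssim\frac{\varepsilon^2}M .
\end{equation}

\emph{Step 2: acceptance and alignment.}
Let $\bZ\in\cG$ and write a draw as $\bP=\sum_jt_j(\bE_j+\bDel_j)$. The $\tau$-Gram matrix of this basis is $KL\,\bI+(\tau(\bDel_i,\bDel_j))_{i,j}$, and $|\tau(\bDel_i,\bDel_j)|\le4\varepsilon^2$. Hence $\|\bt-\bv\|\lesssim\varepsilon^2$ for a uniformly distributed unit vector $\bv\in\real^N$. With $\bDel=\sum_jt_j\bDel_j$, we have $\bP^{[l]}=\Diag(\bt)+\bDel^{[l]}$ in every dataset $l$. All entries of $\bDel^{[l]}$ are $\lesssim\varepsilon$ in magnitude, by Lemma \ref{lem:f}.

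Since $\Pr(|v_1|\le x)\le x\sqrt N$, a union bound shows that the coordinates of $\bv$ are $2N^{-3}$ apart with probability at least $1/2$. The Gershgorin discs of each $\bP^{[l]}$ are then disjoint. Each contains one eigenvalue, necessarily real, and the draw is accepted. Let $\Omega$ be the event that $\bZ\in\cG$ and some draw is accepted. Then
\begin{equation}\label{eq:p}
p_0:=\Pr(\Omega^c)\le e^{-cM\delta^2}+2^{-M}.
\end{equation}
Conversely, consider any accepted draw. By Gershgorin's theorem, each eigenvalue of $\bP^{[l]}$ is at distance $\lesssim\varepsilon$ from some $t_j$, and acceptance forces different eigenvalues to be near different $t_j$. So the $t_j$ are $N^{-3}/2$ apart, and sorting the eigenvalues gives the same order of the indices $j$ in all datasets.

\emph{Step 3: the rows of the demixing matrix.}
On $\Omega$, let $\bg$ be the left eigenvector of $\bP^{[k]}$ whose eigenvalue $\lambda$ is near $t_m$. Write $\Delta_{l,n}$ for the entries of $\bDel^{[k]}$. For $n\ne m$,
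\begin{equation}\label{eq:eig}
(\lambda-t_n-\Delta_{n,n})\,g_n=g_m\Delta_{m,n}+\sum_{l\ne m,n}g_l\Delta_{l,n}.
\end{equation}
The factor on the left differs from $t_m-t_n$ by an amount $\lesssim\varepsilon$. Let $y=\max_{n\ne m}|g_n|/f_{m,n}$. By Lemma \ref{lem:f}, the magnitude of the last sum is
\[
\lesssim y\psi\max_{l\ne m,n}f_{m,l}f_{l,n}\lesssim y\psi\gamma^{-1/2}f_{m,n}\lesssim\varepsilon yf_{m,n}.
\]
Thus $y\lesssim\psi|g_m|+\varepsilon y$, and so $y\lesssim\psi|g_m|$. In particular $g_m\ne0$, and we normalize $g_m=1$. Then $|g_n|\lesssim\delta f_{m,n}\le\varepsilon$, so $|g_n|\le1/8$. This holds for every $k$ and $m$, so the trial is successful on $\Omega$.

Now fix $m\ne n$, and let $\bU\in\cM$ represent the entry, so that $q(\bU,\bY)=y^{[k]}_{m,n}$ for $\bY\in\cM$. Put
\[
\bJ=[\bE_m,\bU]=\bE_m\bU\bE_n-\bE_n\bU\bE_m,\qquad
\Theta=-\tr(\bJ\bZ)=-\frac1M\sum_i\bxi_i^\T\bE_m(\bU-\bU^\T)\bE_n\bxi_i .
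\]
By independence of the SCMs and \eqref{eq:f}, $\E\Theta=0$ and
\begin{equation}\label{eq:var}
\sigma^2:=\E\Theta^2=\frac{\|\bE_m(\bU-\bU^\T)\bE_n\|^2}M=\frac{\|\bU\|_q^2}M=\CR^{[k]}_{m,n}.
\end{equation}
Since $[\sum_jt_j\bE_j,\bU]=(t_m-t_n)\bJ$, equation \eqref{eq:lin} gives $\sum_jt_j[\bLam_j^{[k]}]_{m,n}=(t_m-t_n)\Theta$. The factor $t_m-t_n$ cancels in \eqref{eq:eig}. Whichever draw was accepted, we obtain
\begin{equation}\label{eq:rem}
|g_n-\Theta|\lesssim(\varepsilon\psi+\psi')f_{m,n},\qquad\text{and hence}\qquad
\E\,(g_n-\Theta)^21_\Omega\lesssim\varepsilon^2\sigma^2 .
\end{equation}

\emph{Step 4: the cross term.}
The Cauchy-Schwarz inequality would now give a relative excess of order $\varepsilon$. We use equivariance to obtain $\varepsilon^2$. Fix a smooth function $\chi:\real\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Define
\[
\varphi(\bW)=\sum_{\bw}\frac{w_n}{w_m}\prod_{l\ne m}\chi\Big(\frac{w_l}{w_m}\Big),
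\]
where the sum is over the rows of $\bW^{[k]}$ with $w_m\ne0$. Set $\varphi=0$ when there is no output. Then $|\varphi|\le N$, and $\varphi=g_n$ on $\Omega$.

Multiply the data by $e^{-\theta\bJ}\in\cB$. Since $\tr\bJ=0$, the score of this Gaussian family at $\theta=0$ is $-\sum_i\bxi_i^\T\bJ\bxi_i=M\Theta$. By equivariance, the output has the law of $\bW e^{\theta\bJ}$. Differentiating the mean of $\varphi$ in both descriptions gives
\[
M\,\E\,\varphi\Theta=\E\,\frac{d}{d\theta}\varphi(\bW e^{\theta\bJ})\Big|_{\theta=0}.
\]
The only possibly nonzero entries of $\bJ^{[k]}$ are $j_{m,n}=f_{m,n}^2$ and $j_{n,m}$, with $|j_{n,m}|\le f_{m,n}f_{n,m}$. Both are at most $1/\gamma$ in magnitude. The derivative is therefore always $\lesssim1/\gamma$ in magnitude, and on $\Omega$ it equals $f_{m,n}^2-j_{n,m}g_n^2$. It follows that
\[
\E\,\varphi\Theta-\sigma^2\lesssim\varepsilon^2\,\E\varphi^2+p_0 .
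\]
As a centered Gaussian quadratic form, $\Theta$ satisfies $\E\Theta^4\le15\sigma^4\le15$. So \eqref{eq:rem} gives $\E(\varphi-\Theta)^2\lesssim\varepsilon^2\sigma^2+\sqrt{p_0}$. Insert both bounds in the identity
\[
\E\varphi^2-\sigma^2=\E(\varphi-\Theta)^2+2(\E\,\varphi\Theta-\sigma^2)
\]
and absorb the term $\varepsilon^2\E\varphi^2$. Since $\ISR^{[k]}_{m,n}\le\E\varphi^2+p_0$, we find
\[
\ISR^{[k]}_{m,n}-\sigma^2\lesssim\varepsilon^2\sigma^2+\sqrt{p_0}.
\]
We have $M\ge M\delta^2\ge C_1N^2(1+u)$. By \eqref{eq:p}, a large $C_1$ makes the last term, with its hidden factor, at most $e^{-u}$. This proves the theorem.
\end{IEEEproof}

The source covariances enter the sample size only through $\gamma$. The matrices $\bA^{[k]}$ and $\bR_n$ can be arbitrarily ill conditioned, and each entry of the ISR is compared with its own bound.

\subsection{Non-Gaussian Sources}
The algorithm shares the insensitivity to the source distribution that was found for quasi-likelihood estimators in \cite{Weiss}.

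\begin{corollary}
Fix a model with $\gamma>0$ whose sources have finite variance but need not be Gaussian. As $M\to\infty$, the probability of success tends to one, and $g^{[k]}_{m,n}/g^{[k]}_{m,m}$ is asymptotically normal with mean zero and variance equal to the Gaussian bound \eqref{eq:FIM}.
\end{corollary}
\begin{IEEEproof}
Fix a small $\varepsilon$, put $\delta=\varepsilon\sqrt\gamma$, and let $\bZ'=\sum_j\bE_j\bZ\bE_j$. By the law of large numbers, $\bZ,\bZ'\in\cG$ with probability tending to one. Since $\bZ'$ commutes with every $\bE_j$, we have $\bDel_j(\bZ')=\bLam_j(\bZ')=0$. Gaussianity was not used in \eqref{eq:lip}, in the acceptance probability, in \eqref{eq:var}, or in the first part of \eqref{eq:rem}. These give $|g_n-\Theta|\lesssim\varepsilon f_{m,n}\|\bZ-\bZ'\|$. Independence of the SCMs gives $\E\|\bZ-\bZ'\|^2\le d^2/M$. As $\varepsilon$ is arbitrary, $\sqrt M(g_n-\Theta)\to0$ in probability, and the central limit theorem applies to $\Theta$.
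\end{IEEEproof}

\section{A Performance Bound for Unknown Covariances}
We now take $L=1$, so that $M=V$ and $\CR^{[k]}_{m,n}\le1/(\gamma V)$ by Lemma \ref{lem:f}. We show that the excess term in \eqref{eq:main} is unavoidable. In this section and Appendix C, $c$ and $C$ denote positive constants that depend only on $N$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are $c$ and $C$ such that the following holds whenever $V\ge K\ge C$, $\gamma\le c$, and $C\le\gamma V\le cK^2$. For every estimator, possibly randomized, there is a Gaussian iid model with gap at least $\gamma$ for which
\[
\ISR^{[K]}_{1,2}\ge\CR^{[K]}_{1,2}+c\min\Big\{1,\frac K{(\gamma V)^2}\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the models.}
Let $K'=K-1$. Take the leading $K'\times K'$ block of the smallest Sylvester-Hadamard matrix of order at least $K'$, set its diagonal to zero, and divide by $6N\sqrt{K'}$. The result $\bB$ is symmetric, with $\|\bB\|_2\le1/(2N)$. Put $\bSig_n=\bI+n\bB$.

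For a small $r$, let $\kappa=1/(1-r^2)$ and take vectors $\bbeta_n\in\real^{K'}$ of norm $r$. The $n$th SCM has first $K'$ rows $\bSig_n^{1/2}\bXi_n$ and last row $\by_n^\T$, where
\[
\by_n=\bXi_n^\T\bbeta_n+\kappa^{-1/2}\boldsymbol\nu_n .
\]
Here the $\bXi_n\in\real^{K'\times V}$ and $\boldsymbol\nu_n\in\real^V$ are independent and standard Gaussian, so all sources have unit variance. Let $\bA^{[k]}=\bI$ for $k<K$, and let
\[
\bA^{[K]}=e^{-\theta\bJ_0}\oplus\bI_{N-2},\qquad \bJ_0=\begin{bmatrix}0&1\\-1/\kappa&0\end{bmatrix}.
\]
Give $\theta$ the prior of \eqref{eq:vT}, and draw independently for each $n$
\[
\bbeta_n=\sqrt{r^2-(K-2)\eta^2}\;\bv_{n,0}+\eta\sum_{l=1}^{K-2}s_{n,l}\bv_{n,l},\qquad
\eta^2=\min\Big\{\frac{r^2}{K-2},\frac1{2C_0V}\Big\}.
\]
The $s_{n,l}$ are independent uniform signs, and the $\bv_{n,l}$ form an orthonormal basis with $\bv_{n,0}$ parallel to $\bSig_n^{-1/2}\mathbf 1$. The absolute constant $C_0$ is chosen below.

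Put $I_0=V(\kappa-1/\kappa)=(\kappa+1)r^2V$. In Appendix C we show that each of these models has gap at least $cr^2$, and that under the prior
\begin{equation}\label{eq:avg}
\E\,\CR^{[K]}_{1,2}\le(1+C/K)/I_0 .
\end{equation}
We choose $r^2$ as a constant multiple of $\gamma$, so that the gap is at least $\gamma$. Then $I_0$ is comparable to $\gamma V$.

\emph{Step 2: the information lost.}
The matrices $e^{\theta\bJ_0}$ form a group with unit determinant. The Fisher information for $\theta$ is therefore constant, whether or not the $\bbeta_n$ are known, and we compute it at $\theta=0$. For known $\bbeta_n$ the score is
\[
-\kappa(\by_1-\bXi_1^\T\bbeta_1)^\T\by_2+(\by_2-\bXi_2^\T\bbeta_2)^\T\by_1,
\]
which has variance $V(\kappa+1/\kappa-2/\kappa)=I_0$. After averaging over the $\bbeta_n$, the score is its conditional expectation given the data. This replaces $\bbeta_n$ by $\bar\bbeta_n=\E(\bbeta_n\mid\bXi_n,\by_n)$.

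The two scores differ by $\kappa\bd_1^\T\by_2-\bd_2^\T\by_1$, where $\bd_n=\bXi_n^\T(\bbeta_n-\bar\bbeta_n)$. Given the data, $\bd_1$ and $\bd_2$ are independent and centered. Also, $\by_2$ is independent of $\bd_1$ and has identity covariance, and likewise for $\by_1$ and $\bd_2$. So the averaged model has information
\begin{equation}\label{eq:loss}
I=I_0-\kappa^2\E\|\bd_1\|^2-\E\|\bd_2\|^2 .
\end{equation}

Drop the index $n$. By Pinsker's inequality applied to each sign, $\|\bar\bbeta-\E\bbeta\|^2$ is at most $2\eta^2$ times the relative entropy of the posterior with respect to the product prior. Given $\bXi$, the mean of this relative entropy is the mutual information between $\bbeta$ and $\by$. Comparing with the Gaussian law of mean $\bXi^\T\E\bbeta$ and covariance $\bI/\kappa$ bounds it by $\frac\kappa2(K-2)\eta^2\|\bXi\|_2^2$. Since $V\ge K$, it follows that
\[
\E\|\bXi^\T(\bar\bbeta-\E\bbeta)\|^2\le\kappa(K-2)\eta^4\,\E\|\bXi\|_2^4\le C_0(K-2)\eta^4V^2
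\]
for an absolute constant $C_0$. Subtracting this from $\E\|\bXi^\T(\bbeta-\E\bbeta)\|^2=(K-2)\eta^2V$ gives a lower bound on $\E\|\bd\|^2$. Hence \eqref{eq:loss} yields
\begin{equation}\label{eq:I}
I\le I_0-(\kappa+1)(K-2)\eta^2V(1-C_0\eta^2V).
\end{equation}

\emph{Step 3: from demixing to estimation of $\theta$.}
In a successful trial, the row assigned to source $1$ can be read from $\bW^{[1]}$, because $\bA^{[1]}=\bI$. Let $\bw$ be that row of $\bW^{[K]}$. Choose $|\theta'|\le\pi\sqrt\kappa/2$ so that $(w_1,w_2)$ is proportional to the first row of $e^{\theta'\bJ_0}$, which is $(\cos(\theta'/\sqrt\kappa),\sqrt\kappa\sin(\theta'/\sqrt\kappa))$. Then
\[
\big|g^{[K]}_{1,2}/g^{[K]}_{1,1}\big|=\sqrt\kappa\,\big|\tan\big((\theta'-\theta)/\sqrt\kappa\big)\big| .
\]
The angle is at most $\pi/2+1/4$ in magnitude, and success forces it below $\pi/2$. The ratio is therefore at least $|\theta'-\theta|$. Let $\hat\theta$ be $\theta'$ clipped to $[-1/4,1/4]$, and let it be $0$ when $\theta'$ is undefined. In every trial the loss is at least $(\hat\theta-\theta)^2$. By \eqref{eq:vT} and \eqref{eq:avg},
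\begin{equation}\label{eq:excess}
\E\big(\ISR^{[K]}_{1,2}-\CR^{[K]}_{1,2}\big)\ge\frac1{I+16\pi^2}-\frac{1+C/K}{I_0}.
\end{equation}

If $\eta^2=1/(2C_0V)$, then \eqref{eq:I} gives $I+16\pi^2\le I_0-cK$ for large $K$. The right side of \eqref{eq:excess} is then at least $cK/I_0^2-C/(KI_0)$. This is at least $cK/(2I_0^2)$ when $I_0/K^2$ is small enough.

Otherwise $(K-2)\eta^2=r^2$, and \eqref{eq:I} gives $I\le C_0\eta^2VI_0\le\min\{I_0/2,\,CI_0^2/K\}$. For large $I_0$ and $K$ we have $I+16\pi^2\le3I_0/4$ and $1+C/K\le7/6$. The right side of \eqref{eq:excess} is then at least $\frac18(I+16\pi^2)^{-1}\ge c\min\{1,K/I_0^2\}$.

In both cases, some model in the support of the prior has at least the average excess.
\end{IEEEproof}

For example, when $\gamma V=\sqrt K$, every entry of the iCRLB is at most $K^{-1/2}$, yet every estimator has a worst-case ISR bounded away from zero. Combining Theorems \ref{thm:main} and \ref{thm:lower} determines when the bound becomes accurate.

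\begin{theorem}[Sample Size for Reaching the iCRLB]\label{thm:iff}
Fix $N$ and consider the Gaussian iid models with gap at least $\gamma$, where $\gamma\le c$.
\begin{enumerate}
\item If $K\ge C$ and $CK\le\gamma V\le cK^2$, then
\[
\frac{cK}{(\gamma V)^2}\le\inf_{\text{estimators}}\ \sup_{\text{models}}\ \max_{k,\,m\ne n}\big(\ISR^{[k]}_{m,n}-\CR^{[k]}_{m,n}\big)\le\frac{CK}{(\gamma V)^2}.
\]
\item Let $K\to\infty$ with $V\ge K$ and $\gamma V\to\infty$. There are estimators with $\ISR^{[k]}_{m,n}\le(1+o(1))\CR^{[k]}_{m,n}+e^{-K}$, uniformly over models and entries, if and only if $\gamma V/K\to\infty$.
\end{enumerate}
The algorithm of Section V achieves the upper bound in both statements.
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Theorem \ref{thm:main} with $u=K$, using $\CR^{[k]}_{m,n}\le1/(\gamma V)$ and, in the first statement, $e^{-K}\le CK/(\gamma V)^2$. The first lower bound is Theorem \ref{thm:lower}. If $\gamma V/K$ is bounded along a subsequence, then Theorem \ref{thm:lower} gives an excess of at least a fixed multiple of $1/(\gamma V)$ along it. However, $o(1)\CR^{[k]}_{m,n}+e^{-K}=o(1/(\gamma V))$ there.
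\end{IEEEproof}

\section{Conclusion}
Gaussian IVA is an eigenvalue problem for every number of datasets. This problem reduces to CCA for two datasets, and its spectral gap quantifies the conditions for separation and alignment. Its solution reaches the iCRLB at a sample size of order $K/\gamma$, which is the best possible order in the worst case.

Several questions remain. We have not optimized the power of $N$, and the lower bound does not address the dependence on the epoch length. For $\sqrt K\ll\gamma V\ll K$, we have not proved an upper bound that matches Theorem \ref{thm:lower}. The finite-sample results assume Gaussian sources, and the algorithm does not use the additional information in higher-order statistics.

\appendices
\section{Perturbation of the Leading Eigenspace}
We prove the deterministic claims in Step 1 of the proof of Theorem \ref{thm:main}. We use only that $\varepsilon=\delta/\sqrt\gamma$ is below a suitable negative power of $N$. Writing an invariant subspace as a graph and solving a quadratic equation for it is classical \cite{Stewart}. Here this is done in the norm $\|\cdot\|_q$, which allows perturbations of order $\sqrt\gamma$ instead of $\gamma$.

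Split the symmetric form \eqref{eq:H} as $H_\bZ=H^{(1)}_\bZ+H^{(2)}_\bZ$, where
\begin{align*}
H^{(1)}_\bZ(\bU,\bP)&=\langle\bU,[\bP,\bZ]\rangle=\langle\bU_a,[\bP_s,\bZ]\rangle+\langle\bU_s,[\bP_a,\bZ]\rangle,\\
H^{(2)}_\bZ(\bU,\bP)&=\big\langle\bU,((\bI+\bZ)^{-1}-\bI)[\bP,\bZ]\big\rangle .
\end{align*}
The second expression for $H^{(1)}_\bZ$ holds because $[\bP_s,\bZ]$ is antisymmetric and $[\bP_a,\bZ]$ is symmetric. For every symmetric $\bZ$ it gives
\begin{equation}\label{eq:H1}
|H^{(1)}_\bZ(\bU,\bP)|\le\sqrt2\,\|\bZ\|_2\big(\|\bU\|_q\|\bP\|+\|\bU\|\|\bP\|_q\big),\qquad
|H^{(1)}_\bZ(\bU,\bE_j)|\le\|\bZ\|\|\bU\|_q .
\end{equation}
Let $\|\bZ\|_2,\|\bZ'\|_2\le\delta\le1/2$ and $\zeta=\|\bZ-\bZ'\|$. We have $\|(\bI+\bZ)^{-1}-\bI\|_2\le2\delta$ and $\|(\bI+\bZ)^{-1}-(\bI+\bZ')^{-1}\|\le4\zeta$. Therefore
\begin{equation}\label{eq:H2}
|H^{(2)}_\bZ(\bU,\bP)|\le4\delta^2\|\bU\|\|\bP\|,\qquad
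|(H^{(2)}_\bZ-H^{(2)}_{\bZ'})(\bU,\bP)|\le12\delta\zeta\|\bU\|\|\bP\|_2 .
\end{equation}
Now use \eqref{eq:gap}, $\|\bE_j\|_2=1$, $\|\bE_j\|^2=KL$, and $\|\bE_j\|_q=0$. For $\bU,\bU'\in\cM$ of unit $q$-norm we obtain, with an absolute constant $C$,
\begin{equation}\label{eq:table}
\begin{aligned}
|H_\bZ(\bU,\bU')|&\le C\varepsilon, &\qquad |(H_\bZ-H_{\bZ'})(\bU,\bU')|&\le C\zeta/\sqrt\gamma,\\
|(H_\bZ-H_{\bZ'})(\bU,\bE_j)|&\le C\zeta, & |(H^{(2)}_\bZ-H^{(2)}_{\bZ'})(\bU,\bE_j)|&\le C\varepsilon\zeta,\\
|H_\bZ(\bE_i,\bE_j)|&\le4\delta^2KL, & |(H_\bZ-H_{\bZ'})(\bE_i,\bE_j)|&\le C\delta\zeta KL .
\end{aligned}
\end{equation}

Let $\bZ\in\cG$. Consider tuples $\mathcal D=(\bDel_1,\ldots,\bDel_N)\in\cM^N$ in the ball $|\mathcal D|:=\max_j\|\bDel_j\|_q\le2\delta$, and put
\[
h_{i,j}=H_\bZ(\bE_i,\bE_j+\bDel_j)/(KL).
\]
By \eqref{eq:G} and \eqref{eq:table}, $|h_{i,j}|\le6\delta^2$. Passing to another such pair $(\bZ',\mathcal D')$ changes $h_{i,j}$ by an amount $\lesssim\delta(\zeta+|\mathcal D-\mathcal D'|)$. Define $\Phi_\bZ(\mathcal D)\in\cM^N$ by
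\begin{equation}\label{eq:fix}
q\big(\bU,\Phi_\bZ(\mathcal D)_j\big)=-H_\bZ(\bU,\bE_j)-H_\bZ(\bU,\bDel_j)+\sum_ih_{i,j}\tau(\bU,\bDel_i)\qquad(\bU\in\cM).
\end{equation}
For $\|\bU\|_q=1$ we have $|\tau(\bU,\bDel_i)|\le\|\bDel_i\|_q/\gamma$. The three terms on the right are thus at most $\delta$, $C\varepsilon\delta$, and $12N\varepsilon^2\delta$ in magnitude, so $\Phi_\bZ$ maps the ball into itself.

Let $\Psi_\bZ=\Phi_\bZ-(\bLam_j)_j$. This amounts to replacing the first term of \eqref{eq:fix} by $-H^{(2)}_\bZ(\bU,\bE_j)$. On passing to $(\bZ',\mathcal D')$, the three terms then change by amounts that are $\lesssim\varepsilon\zeta$, $\lesssim\varepsilon|\mathcal D-\mathcal D'|+\delta\zeta/\sqrt\gamma$, and $\lesssim\varepsilon^2(\zeta+|\mathcal D-\mathcal D'|)$. Hence
\begin{equation}\label{eq:Psi}
|\Psi_\bZ(\mathcal D)-\Psi_{\bZ'}(\mathcal D')|\lesssim\varepsilon(\zeta+|\mathcal D-\mathcal D'|).
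\end{equation}
Taking $\bZ'=\bZ$ shows that $\Phi_\bZ$ is a contraction, so it has a unique fixed point $\mathcal D(\bZ)$ in the ball. By \eqref{eq:H1}, each $\bLam_j$ is $1$-Lipschitz in $\bZ$. Thus two fixed points satisfy $|\mathcal D-\mathcal D'|\le\zeta+\frac12(\zeta+|\mathcal D-\mathcal D'|)$, that is, $|\mathcal D-\mathcal D'|\le3\zeta$. Since $(\bUps_j)_j=\Psi_\bZ(\mathcal D(\bZ))$, a second use of \eqref{eq:Psi} completes \eqref{eq:lip}.

It remains to identify the span of the $\bP_j=\bE_j+\bDel_j$. We have
\[
\hat b(\bU,\bP_j)=\tau\Big(\bU,\bP_j+\sum_ih_{i,j}\bP_i\Big)\qquad(\bU\in\cB).
\]
For $\bU\in\cM$ this is the fixed point equation, and for $\bU=\bE_i$ it is the definition of $h_{i,j}$. So the span is an invariant subspace of \eqref{eq:gep}. Its eigenvalues are the reciprocals of those of $\bI+(h_{i,j})$, and they are at least $1-6N\delta^2>1-\gamma/6$. On the other hand, for $\bU\in\cM$,
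\[
(\hat b-\tau)(\bU,\bU)=\|\bU\|_q^2+H_\bZ(\bU,\bU)\ge\frac\gamma2\|\bU\|^2\ge\frac\gamma6\,\hat b(\bU,\bU),
\]
because $\bI+\bZ$ has condition number at most $3$. As $\cM$ has codimension $N$, the Courant-Fischer theorem gives $\hat\rho_{N+1}\le1-\gamma/6$. Hence $\hat\rho_N>\hat\rho_{N+1}$ and the span is $\hat\cN$.

\section{Probability Estimates}
We prove \eqref{eq:prob}. Here $c$ and $C$ are absolute constants.

\begin{lemma}\label{lem:conc}
Let $F$ be $\ell$-Lipschitz on a set $\mathcal S$ of standard Gaussian measure at least $1/2$, with $\E F1_{\mathcal S}=0$. Then $\E F^21_{\mathcal S}\le5\ell^2$ and $\Pr(\mathcal S\cap\{|F|>(2+x)\ell\})\le2e^{-x^2/2}$.
\end{lemma}
\begin{IEEEproof}
Extend $F$ to an $\ell$-Lipschitz function on the whole space, with mean $\mu$. Then $|\mu|\Pr(\mathcal S)=|\E(F-\mu)1_{\mathcal S}|\le\ell$, so $|\mu|\le2\ell$. Apply the variance and tail bounds of Section III.
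\end{IEEEproof}

Let $\mathcal S_0=\{\bXi:\|\bZ\|_2\le\delta\}$. Since $M\delta^2\ge C_1d$, the singular value bound gives $\Pr(\mathcal S_0^c)\le2e^{-cM\delta^2}$. On $\mathcal S_0$ we have $\|\bXi\|_2^2\le3M/2$, so any two points of $\mathcal S_0$ satisfy
\begin{equation}\label{eq:ZXi}
\|\bZ-\bZ'\|\le3M^{-1/2}\|\bXi-\bXi'\|.
\end{equation}
Fix $j$ and $\bU\in\cM$ with $\|\bU\|_q=1$. By \eqref{eq:table} and \eqref{eq:ZXi}, $F=H_\bZ(\bU,\bE_j)$ is $C/\sqrt M$-Lipschitz on $\mathcal S_0$. By rotational invariance, the matrix $\E\{(\bI+\bZ)^{-1}[\bE_j,\bZ]1_{\mathcal S_0}\}$ commutes with every orthogonal matrix that commutes with $\bE_j$. It is therefore a linear combination of $\bE_j$ and $\bI$, and it lies in $\cN$. Thus $\E F1_{\mathcal S_0}=0$, and Lemma \ref{lem:conc} gives
\[
\Pr(\mathcal S_0\cap\{|F|>\delta/2\})\le2e^{-cM\delta^2}.
\]
The unit sphere of $(\cM,q)$ has a $1/2$-net with at most $5^{KN^2}$ points. The norm of a linear functional is at most twice its largest magnitude on the net. Since $M\delta^2\ge C_1KN^2$, a union bound over the net and over $j$ proves the first claim in \eqref{eq:prob}.

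For the other two claims, let $\mathbf O=\bI-2\bE_m$. The map $\bXi\mapsto\mathbf O\bXi$ preserves the Gaussian law and sends $\bZ$ to $\mathbf O\bZ\mathbf O$. Conjugation by $\mathbf O$ preserves $\cM$, $q$, $\tau$, and $\cG$, and it fixes every $\bE_j$. By \eqref{eq:lin} and the uniqueness of the fixed point, $\bLam_j$ and $\bDel_j$ are conjugated as well. Their $(m,n)$ entries change sign for $n\ne m$. So these entries of $\bDel_j^{[k]}$ and $\bUps_j^{[k]}$ have mean zero on $\{\bZ\in\cG\}$.

By \eqref{eq:lip} and \eqref{eq:ZXi}, their Lipschitz constants on that set are $\lesssim f_{m,n}/\sqrt M$ and $\lesssim\varepsilon f_{m,n}/\sqrt M$. Apply Lemma \ref{lem:conc}, and bound each maximum of squares by a sum of at most $N^3$ terms.

\section{Gap and iCRLB of the Models in Theorem \ref{thm:lower}}
In this appendix matrices are not whitened. We have
\[
\bR_n=\begin{bmatrix}\bSig_n&\bc_n\\ \bc_n^\T&1\end{bmatrix},\qquad
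\bc_n=\bSig_n^{1/2}\bbeta_n,\qquad \frac{r^2}2\le\|\bc_n\|^2\le\frac{3r^2}2 .
\]
For $r\le1/4$ the eigenvalues of $\bR_n$ lie in $[1/6,2]$. Whitening thus changes norms by bounded factors. By \eqref{eq:sos}, the form \eqref{eq:key} is comparable to $\sum_{m,n}T_{m,n}$, where
\[
T_{m,n}=\sum_{k,l}\big(a_k[\bR_n]_{k,l}-[\bR_m]_{k,l}\,b_l\big)^2,\qquad \ba=\bp_{m,n},\quad\bb=\bp_{n,m}.
\]
Let $\ba'$ and $\bb'$ consist of the first $K'$ coordinates of $\ba$ and $\bb$.

Suppose $m\ne n$. The terms with $k=l$ sum to $\|\ba-\bb\|^2$. The terms with distinct $k,l<K$ equal $(na_k-mb_l)^2/(36N^2K')$. We have
\begin{gather*}
(na_k-ma_l)^2\le2(na_k-mb_l)^2+2N^2(a_l-b_l)^2,\\
(na_k-ma_l)^2+(na_l-ma_k)^2\ge(n-m)^2(a_k^2+a_l^2).
\end{gather*}
Summing gives $T_{m,n}\ge c(\|\ba'\|^2+\|\bb'\|^2)$. The terms with $k=K>l$ sum to at least $a_K^2\|\bc_n\|^2/2-\|\bb'\|^2$. Together with the term $(a_K-b_K)^2$, this yields
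\begin{equation}\label{eq:T}
T_{m,n}\ge c\big(\|\ba'\|^2+\|\bb'\|^2+r^2(a_K^2+b_K^2)\big).
\end{equation}
If $m=n$, then $\ba=\bb$, and adding a constant to $\ba$ does not change $T_{n,n}$. Choose the constant so that $\ba'$ has mean zero. Then $\sum_{k,l<K}(a_k-a_l)^2=2K'\|\ba'\|^2$, and \eqref{eq:T} follows in the same way. So the form \eqref{eq:key} is at least $cr^2$ times the squared distance from $\bP$ to $\cN$, and the gap is at least $cr^2$.

Next partition $\bF_{1,2}/V$ into the coordinates of the last dataset and the rest. Since $[\bR_n^{-1}]_{K,K}=\kappa$, the block of the last dataset is
\[
\bF_0=\begin{bmatrix}\kappa&1\\1&\kappa\end{bmatrix}\succeq r^2\bI,\qquad [\bF_0^{-1}]_{1,1}=V/I_0 .
\]
The other diagonal block is at least $c\bI$, by \eqref{eq:key} and \eqref{eq:T}. The nonzero entries that couple the two blocks are
\[
[\bR_m^{-1}]_{l,K}[\bR_n]_{l,K}=-\kappa\,[\bSig_m^{-1}\bc_m]_l\,[\bc_n]_l,\qquad \{m,n\}=\{1,2\},\quad l<K.
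\]
Let $\omega$ be the sum of their squares, so that $\omega\le Cr^4$. The Schur complement for the last dataset is at least $(1-C\omega/r^2)\bF_0$. For small $r$ this gives $\CR^{[K]}_{1,2}\le(1+C\omega/r^2)/I_0$.

Finally, $\bSig_n^{1/2}\bv_{n,0}$ has equal coordinates and bounded norm. Hence $\E[\bc_n]_l^2\le C(r^2/K+\eta^2)\le Cr^2/K$. Since $\bc_1$ and $\bc_2$ are independent, $\E\omega\le Cr^4/K$, which proves \eqref{eq:avg}.

\begin{thebibliography}{99}
\bibitem{Kim} T.~Kim, T.~Eltoft, and T.-W. Lee, ``Independent vector analysis: An extension of ICA to multivariate components,'' in \emph{Independent Component Analysis and Blind Signal Separation}, LNCS 3889, 2006, pp.~165--172.
\bibitem{AFPA} M.~Anderson, G.-S. Fu, R.~Phlypo, and T.~Adal{\i}, ``Independent vector analysis: Identification conditions and performance bounds,'' arXiv:1303.7474, 2013.
\bibitem{Hotelling} H.~Hotelling, ``Relations between two sets of variates,'' \emph{Biometrika}, vol.~28, pp.~321--377, 1936.
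\bibitem{IVAG} M.~Anderson, T.~Adal{\i}, and X.-L. Li, ``Joint blind source separation with multivariate Gaussian model: Algorithms and performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~60, pp.~1672--1683, 2012.
\bibitem{Cosserat} C.~Cosserat, B.~Gabrielson, E.~Chouzenoux, J.-C. Pesquet, and T.~Adal{\i}, ``An effective iterative solution for independent vector analysis with convergence guarantees,'' arXiv:2411.12314, 2024.
\bibitem{PhamCardoso} D.-T. Pham and J.-F. Cardoso, ``Blind separation of instantaneous mixtures of nonstationary sources,'' \emph{IEEE Trans. Signal Process.}, vol.~49, pp.~1837--1848, 2001.
\bibitem{WEDGE} P.~Tichavsk\'y and A.~Yeredor, ``Fast approximate joint diagonalization incorporating weight matrices,'' \emph{IEEE Trans. Signal Process.}, vol.~57, pp.~878--891, 2009.
\bibitem{Weiss} A.~Weiss, S.~A. Cheema, M.~Haardt, and A.~Yeredor, ``Performance analysis of the Gaussian quasi-maximum likelihood approach for independent vector analysis,'' arXiv:2008.13189.
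\bibitem{Kettenring} J.~R. Kettenring, ``Canonical analysis of several sets of variables,'' \emph{Biometrika}, vol.~58, pp.~433--451, 1971.
\bibitem{LiMCCA} Y.-O. Li, T.~Adal{\i}, W.~Wang, and V.~D. Calhoun, ``Joint blind source separation by multiset canonical correlation analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~57, pp.~3918--3929, 2009.
\bibitem{ShICA} H.~Richard, P.~Ablin, B.~Thirion, A.~Gramfort, and A.~Hyv\"arinen, ``Shared independent component analysis for multi-subject neuroimaging,'' arXiv:2110.13502, 2021.
\bibitem{Gabrielson} B.~Gabrielson, M.~A. B.~S. Akhonda, I.~Lehmann, and T.~Adal{\i}, ``An efficient analytic solution for joint blind source separation,'' \emph{IEEE Trans. Signal Process.}, 2024, doi:10.1109/TSP.2024.3394655.
\bibitem{MM} T.~Maehara and K.~Murota, ``Algorithm for error-controlled simultaneous block-diagonalization of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~32, pp.~605--620, 2011.
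\bibitem{CaiLiu} Y.~Cai and C.~Liu, ``An algebraic approach to non-orthogonal general joint block diagonalization,'' arXiv:1607.00716, 2016.
\bibitem{Via} J.~V\'ia, M.~Anderson, X.-L. Li, and T.~Adal{\i}, ``Joint blind source separation from second-order statistics: Necessary and sufficient identifiability conditions,'' in \emph{Proc. IEEE ICASSP}, 2011.
\bibitem{Lahat} D.~Lahat and C.~Jutten, ``An alternative proof for the identifiability of independent vector analysis using second order statistics,'' in \emph{Proc. IEEE ICASSP}, 2016.
\bibitem{Bi} Y.~Bi, Y.~Guo, J.~Cai, X.~Li, Z.~Li, and V.~D. Calhoun, ``From quadratic to linear sample complexity in multi-environment independent component analysis,'' arXiv:2611.06228, 2026.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001, pp.~317--366.
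\bibitem{GillLevit} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er-Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.
\bibitem{Stewart} G.~W. Stewart, ``Error and perturbation bounds for subspaces associated with certain eigenvalue problems,'' \emph{SIAM Rev.}, vol.~15, pp.~727--764, 1973.
\end{thebibliography}
\end{document}
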